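# 非凸向量优化的混合共轭梯度方法可被严格鞍点吸引

Claude

*Autonomous unpublished manuscript*

**摘要:** 本文构造了一个由三目标、五变量问题组成的 $C^2$ 开集。对其中每个问题，都存在一个初始点开集，使得混合共轭梯度方法 Nhyb1 和 Nhyb2 在强 Wolfe 线搜索（$\sigma\le0.1$）下总是收敛到非退化严格鞍点。对于线搜索足够精确的最速下降法，两个目标、三个变量即可产生同样的现象。

**关键词:** 向量优化; 混合共轭梯度方法; 线搜索; 严格鞍点

# Hybrid Conjugate Gradient Methods for Nonconvex Vector Optimization Can Be Attracted to Strict Saddle Points

**Abstract:** Descent methods for nonconvex vector optimization are usually run from random starting points. We show that this need not lead to locally efficient points, even after a generic small perturbation of the problem. We construct a $C^2$-open set of problems with three objectives and five variables. Each has an open set of starting points from which every run converges linearly to a nondegenerate strict saddle point, with no locally weakly efficient point nearby. This holds for the hybrid methods Nhyb1 and Nhyb2 and for the nonnegative PRP, HS and LS methods, under the strong Wolfe conditions with $\sigma\le0.1$. It also holds for steepest descent with Armijo halving from the unit step and $\rho\le0.01$. For steepest descent with a sufficiently accurate line search, two objectives and three variables suffice. Both families contain quadratic problems, whereas a single quadratic objective never produces this behavior.

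**Key words:** Vector optimization; Hybrid conjugate gradient; Line search; Strict saddle point

## 0 Introduction

Nonlinear conjugate gradient (CG) methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ by the iteration

$$x^{k+1}=x^k+\alpha_kd^k,\tag{0.1}$$

where $d^1=-\nabla f(x^1)$ and $d^k=-\nabla f(x^k)+\beta_kd^{k-1}$ for $k\ge2$. For nonconvex $f$, their convergence theorems only provide critical points. The usual reason for accepting this is that saddle points are unstable. Lee et al. [1] proved that gradient descent with a small constant step avoids strict saddle points from almost every starting point. Muşat and Boumal obtained avoidance results for a modified backtracking rule [2] and for nonautonomous iterations [3].

In vector optimization, the negative gradient is replaced by the steepest descent direction $v(x)$ of Fliege and Svaiter [4]. Lucambio Pérez and Prudente [5] introduced vector Wolfe conditions and vector CG methods, including the nonnegative Polak–Ribière–Polyak (PRP+) and Hestenes–Stiefel (HS+) methods. The Liu–Storey (LS+) method was studied in [6], and the pure Fletcher–Reeves (FR) and Dai–Yuan methods in [7]. Hybrid parameters were proposed by Yahaya and Kumam [8] and by Luo and Peng [9], whose methods are called Nhyb1 and Nhyb2.

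The CG convergence theorems in these works conclude that $\liminf\|v(x^k)\|=0$. Accordingly, the experiments in [9] draw random starting points, use the Wolfe parameters $\rho=10^{-4}$ and $\sigma=0.1$, and count every approximate critical point as a success. The purpose of the methods, however, is to find efficient points. This raises the following question:

*Do these methods reach locally efficient points from almost every starting point, at least for generic problems?*

We give a negative answer.

- Theorem 3.1 gives a $C^2$-open set of three-objective problems on which nondegenerate strict saddle points attract an open set. It covers every run of Nhyb1, Nhyb2, PRP+, HS+ and LS+ with $\sigma\le0.1$, and hence the setting of [9]. It also covers the Armijo method of [4] with $\rho\le0.01$.
- Theorem 4.1 gives the same conclusion with two objectives, for steepest descent with sufficiently small $\sigma$.

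The closest earlier result that we know is due to Nouiehed, Lee and Razaviyayn [10]. They showed that the projected gradient method can converge with positive probability to a strict saddle point of a linearly constrained problem. In their example a critical point of the objective lies exactly on the boundary of the feasible set, a coincidence that small perturbations remove. Our problems are unconstrained, and the attraction survives all sufficiently $C^2$-small perturbations.

The construction uses the fact that different objectives can determine the direction and the step size. One objective keeps a stiff coordinate oscillating through the line search. Another is active only at every second step, and turns the oscillation into a drift against the unstable direction. The amplitude adjusts itself until the two effects balance. Drift caused by oscillation is familiar from the self-stabilization analysis of gradient descent in [11], where it comes from third derivatives. Here it comes from changes of the active objectives and already occurs for quadratics.

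Section 1 contains definitions and basic facts. Section 2 states the algorithms and constructs the three-objective problem. Section 3 proves convergence to saddle points. Section 4 treats two objectives, and Section 5 concludes.

## 1 Preliminaries

Let $F=(F_1,\dots,F_m):\mathbb R^n\to\mathbb R^m$ be of class $C^2$, let $K=\mathbb R^m_+$, and let $e=(1,\dots,1)^\top$. We consider

$$\min\nolimits_K F(x)\quad\text{s.t. }x\in\mathbb R^n.$$

We write $B_r$ for the closed ball of radius $r$ about the origin, and $t_+=\max\{t,0\}$. Define

$$\psi(x,d)=\max_i\langle\nabla F_i(x),d\rangle,\qquad v(x)=\arg\min_d\Big\{\psi(x,d)+\tfrac12\|d\|^2\Big\}.$$

A point $x$ is *critical* if $v(x)=0$. It is *locally weakly efficient* if some neighborhood of $x$ contains no $x'$ with $F(x')\prec_KF(x)$. Every locally weakly efficient point is critical.

**Lemma 1.1.** [4, 5] *The vector $-v(x)$ is the element of least norm in $\operatorname{conv}\{\nabla F_i(x)\}$. For every $i$,*

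$$\langle\nabla F_i(x),v(x)\rangle\le-\|v(x)\|^2,\tag{1.1}$$

*with equality whenever $\nabla F_i(x)$ has positive weight in a convex representation of $-v(x)$.*

**Definition 1.1.** [5] Let $0<\rho<\sigma<1$ and $\psi(x,d)<0$. A step $\alpha>0$ satisfies the *strong Wolfe conditions* if

$$F(x+\alpha d)\preceq_KF(x)+\rho\alpha\psi(x,d)e,\qquad|\psi(x+\alpha d,d)|\le\sigma|\psi(x,d)|.\tag{1.2}$$

If $\psi(x+\alpha d,d)\to+\infty$ as $\alpha\to\infty$, such a step exists. One can take the smallest $\alpha>0$ with $\psi(x+\alpha d,d)=\sigma\psi(x,d)$.

The next definition uses the generalized Hessian of Smale [12].

**Definition 1.2.** A critical point $x$ is *regular* if $\operatorname{rank}JF(x)=m-1$. There is then a unique $\lambda\ge0$ with $\sum_i\lambda_i=1$ and $JF(x)^\top\lambda=0$. A regular critical point is a *nondegenerate strict saddle point* if the quadratic form $\sum_i\lambda_i\nabla^2F_i(x)$, restricted to $\ker JF(x)$, is nonsingular and has a negative eigenvalue.

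For a quadratic map $F^0$ and $r>0$, let $\mathcal F_r(F^0)$ consist of all maps

$$F(x)=F^0(x)+\vartheta\|x\|^4e+E(x),$$

where $0\le\vartheta\le1$, the map $E$ is $C^2$, and $\|\nabla E_i(x)\|,\|\nabla^2E_i(x)\|\le r^2$ for all $i$ and $x$. This class contains uniform $C^2$-neighborhoods of $F^0$ and of $F^0+\|x\|^4e$. Its members with $\vartheta>0$ are coercive, so they satisfy Assumptions 3.1 and 3.2 of [9]. With $A_i=\nabla^2F_i^0$, every member satisfies

$$\nabla^2F_i\succeq A_i-r^2I\ \text{ on }\mathbb R^n,\qquad\|\nabla^2F_i-A_i\|\le13r^2\ \text{ on }B_r.\tag{1.3}$$

**Lemma 1.2.** *Let $0$ be a nondegenerate strict saddle point of $F^0$. For all small $r$ and all $F\in\mathcal F_r(F^0)$, every critical point of $F$ in $B_r$ is a nondegenerate strict saddle point, and $B_r$ contains no locally weakly efficient point.*

*Proof.* As $r\to0$, the first and second derivatives of $F$ on $B_r$ tend uniformly to those of $F^0$ at $0$. Thus $\operatorname{rank}JF(x)\ge m-1$ on $B_r$, with equality at critical points. The kernels of a matrix and of its transpose vary continuously among matrices of fixed rank. Hence the multiplier and the restricted form at a critical point are close to those of $F^0$ at $0$. This proves the first assertion.

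At such a point $x$, take $d\in\ker JF(x)$ with $c:=\langle\lambda,D^2F(x)[d,d]\rangle<0$. The range of $JF(x)$ is $\lambda^\perp$, so there is $d'$ with $JF(x)d'=ce-D^2F(x)[d,d]$. For small $\tau>0$,

$$F\big(x+\tau d+\tfrac12\tau^2d'\big)=F(x)+\tfrac12c\tau^2e+o(\tau^2)\prec_KF(x).$$

This proves the second assertion. $\square$

For comparison, we record the elementary situation for one objective.

**Lemma 1.3.** *Let $m=1$ and $F(x)=\frac12\langle Hx,x\rangle$, where $H\xi=-\mu\xi$ with $\mu>0$ and $\xi\ne0$. A CG sequence with arbitrary $\alpha_k>0$ and $\beta_k\ge0$ can converge to $0$ only if $\langle x^1,\xi\rangle=0$.*

*Proof.* We have $\langle d^k,\xi\rangle=\mu\langle x^k,\xi\rangle+\beta_k\langle d^{k-1},\xi\rangle$, without the last term for $k=1$. By induction, $\langle x^k,\xi\rangle$ and $\langle d^k,\xi\rangle$ have the sign of $\langle x^1,\xi\rangle$. Hence $|\langle x^k,\xi\rangle|$ is nondecreasing. $\square$

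## 2 The algorithms and a three-objective problem

Write $v^k=v(x^k)$. The vector PRP, HS and LS parameters have the common numerator

$$N_k=-\psi(x^k,v^k)+\psi(x^{k-1},v^k).$$

We call a conjugate parameter *truncated* if $\beta_k=0$ whenever $N_k<0$.

**Algorithm 2.1. [Truncated CG method]**

Step 1. Choose $x^1$ and $0<\rho<\sigma<1$. Set $k=1$.

Step 2. Compute $v^k$. If $v^k=0$, stop.

Step 3. Set $d^1=v^1$, and $d^k=v^k+\beta_kd^{k-1}$ for $k\ge2$, with a truncated parameter $\beta_k$.

Step 4. Choose any $\alpha_k$ satisfying (1.2).

Step 5. Apply (0.1), increase $k$, and return to Step 2.

**Algorithm 2.2. [Steepest descent with the Armijo rule, [4]]**

Proceed as above with $d^k=v^k$. In Step 4, take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ such that

$$F(x^k+\alpha_kv^k)\preceq_KF(x^k)+\rho\alpha_kJF(x^k)v^k.$$

**Remark 2.1.** The methods Nhyb1 and Nhyb2 of [9] use

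$$\beta_k=\max\{0,\min\{\beta_k^{MVFR},\beta_k^{MVPRP}\}\}\quad\text{and}\quad\beta_k=\max\{0,\min\{\beta_k^{MVCD},\beta_k^{MVPRP}\}\},$$

where $\beta_k^{MVPRP}$ is $N_k$ divided by a positive number. Both parameters are therefore truncated for all values of their constants $t_1,t_2,u$. The same is true of MVPRP+, PRP+, HS+, LS+, the VPRP–VFR hybrid of [8], and $\beta_k\equiv0$.

We now define the problem. Write $x=(y,x_5)$ with $y\in\mathbb R^4$. Vectors and matrices on $\mathbb R^4$ are extended to $\mathbb R^5$ by zeros. For small $\varepsilon>0$, set

$$H=5\operatorname{diag}(\varepsilon^5,\,1,\,-\varepsilon^2,\,2\varepsilon^5),\qquad a=\big(\tfrac12\varepsilon^3,\,1,\,-1,\,\varepsilon\big),\qquad\ell(y)=\tfrac12\varepsilon^3y_1-y_3.$$

Let $G$ be the symmetric matrix with

$$\langle Gy,y\rangle=\tfrac54\big(y_1^2+\varepsilon^{-7}\ell(y)\langle a,y\rangle\big).$$

With $\eta=\varepsilon^7$, define

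$$\begin{aligned}
F_2^0(x)&=\tfrac12x_5+\tfrac12\langle Gy,y\rangle,\\
F_1^0(x)&=\tfrac{1+\eta}2\langle Hy,y\rangle-\eta F_2^0(x),\\
F_3^0(x)&=\tfrac12\langle Hy,y\rangle-\tfrac12\langle a,y\rangle.
\end{aligned}\tag{2.1}$$

The Hessians are $A_1=(1+\eta)H-\eta G$, $A_2=G$ and $A_3=H$.

**Lemma 2.1.** *For $0<\varepsilon<1/2$, the origin is a nondegenerate strict saddle point of (2.1).*

*Proof.* The gradients at $0$ are $-\frac\eta2e_5$, $\frac12e_5$ and $-\frac12a$, where $e_5$ is the fifth coordinate vector. The rank is $2$, the multiplier is $(1,\eta,0)/(1+\eta)$, and $\sum\lambda_iA_i=H$. The kernel is $a^\perp\subset\mathbb R^4$. The restriction of $H$ to it is nonsingular because

$$5\langle H^{-1}a,a\rangle=\tfrac14\varepsilon+1-\varepsilon^{-2}+\tfrac12\varepsilon^{-3}\ne0.$$

Finally, $d=(0,0,\varepsilon,1)\in a^\perp$ satisfies $\langle Hd,d\rangle=5\varepsilon^4(2\varepsilon-1)<0$. $\square$

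Let $\Pi$ be the projection onto the half-space $\{d:\langle a,d\rangle\ge0\}$. Section 3 shows that, near the origin, a steepest descent step acts on $p\approx-Hy$ almost as the map

$$p^+=p-\alpha H\Pi p.\tag{2.2}$$

We construct cones that are invariant under this map. For $p_1>0$, define the coordinates $z,h,w$ and the quantity $t$ by

$$p=p_1\Big(1,\ \varepsilon^3z,\ \varepsilon^3\big(\tfrac12-\varepsilon h-\tfrac12\varepsilon^2z\big),\ \varepsilon^3w\Big),\qquad t=hz.\tag{2.3}$$

Here $z$ is the oscillating coordinate and $h$ measures the unstable one. Put $s=5\alpha$. For the Wolfe rule, define

$$I_W=[-1.22,-0.65]\cup[0.5,1.5],\qquad S_W=\big\{(t,s):t\in I_W,\ |\tfrac14s(1+t_+)-1|\le0.101\big\}.$$

For the Armijo rule, define $I_A=[-3.4,-0.5]\cup[0.7,5.2]$ and

$$S_A=\big([-3.4,-0.5]\times\{5\}\big)\cup\big([0.7,2.22]\times\{\tfrac52\}\big)\cup\big([2.16,5.2]\times\{\tfrac54\}\big).$$

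Let $(I,S)$ denote either pair. In both cases $S$ is compact and $\frac54\le s\le5$ on $S$.

**Lemma 2.2.** *Let $T(t,s)=(1-s)t$ for $t>0$ and $T(t,s)=(1-s/2)t$ for $t<0$. Then $T(S)\subset\operatorname{int}I$.*

*Proof.* On $S_W$, write $s=4\omega/(1+t_+)$ with $0.899\le\omega\le1.101$. For $t\in[0.5,1.5]$, the function $-T=4\omega t/(1+t)-t$ is concave in $t$ and increasing in $\omega$. Evaluation at the endpoints gives $-T\ge0.6576$. Maximization over $t>0$ gives $-T\le(\sqrt{4\omega}-1)^2<1.21$. For $t\in[-1.22,-0.65]$, we have $T=(2\omega-1)|t|\in[0.51,1.47]$.

The three parts of $S_A$ are mapped onto $[0.75,5.1]$, $[-3.33,-1.05]$ and $[-1.3,-0.54]$, respectively. $\square$

Define the cone

$$D=\{p:\ p_1>0,\ \ t\in I,\ \ \tfrac1{10}\le h\le10,\ \ |w|\le1\}.$$

We write $D_W$ or $D_A$ when the rule matters. The point with $p_1=t=h=1$ and $w=0$ is interior to both cones.

**Lemma 2.3.** *There is $\varepsilon_0\in(0,1/2)$ such that, for $0<\varepsilon\le\varepsilon_0$ and both rules, the following assertions hold.*

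*(i) For $p,p'\in D$, $u=\Pi p$ and $u'=\Pi p'$,*

$$\tfrac12p_1\le\|u\|\le\|p\|\le2p_1,\qquad\langle A_iu,u'\rangle\ge\varepsilon^5p_1p_1'\quad(i=1,2,3).$$

*(ii) The curvatures $c_i=\langle A_iu,u\rangle/\|u\|^2$ satisfy*

$$|c_2-\tfrac54(1+t_+)|\le10^{-4},\qquad|c_1|,\,|c_3|\le10^{-4}.$$

*(iii) There is $\gamma=\gamma(\varepsilon)>0$ such that, if $p\in D$, $(t,5\alpha)\in S$ and $\|\tilde p-p^+\|\le\gamma p_1$, then $\tilde p\in D$ and $\tilde p_1\le(1-\varepsilon^5)p_1$.*

*Proof.* All constants in the $O$-terms of this proof are absolute. On $D$ we have $0.05\le|z|\le52$ and

$$\ell(p)=\varepsilon^4p_1(h+O(\varepsilon)),\qquad\langle a,p\rangle=\varepsilon^3p_1(z+O(\varepsilon)).\tag{2.4}$$

Thus $u=p$ if $z>0$, and $u=p-\langle a,p\rangle a/\|a\|^2$ if $z<0$. Put $\zeta=z$ in the first case and $\zeta=z/2$ in the second. Since $\|a\|^2=2+O(\varepsilon^2)$,

$$\begin{aligned}
u_1&=p_1(1+O(\varepsilon^6)),&u_2&=\varepsilon^3p_1(\zeta+O(\varepsilon)),\\
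u_3&=\varepsilon^3p_1\big(\tfrac12+\min\{\zeta,0\}+O(\varepsilon)\big),\quad&u_4&=\varepsilon^3p_1(w+O(\varepsilon)).
\end{aligned}\tag{2.5}$$

(i) The norm bounds follow from (2.3) and (2.5), as does

$$\langle Hu,u'\rangle=5\varepsilon^5p_1p_1'(1+O(\varepsilon)).$$

We always have $\langle a,u\rangle\ge0$. We also have $\ell(u)>0$: for $z>0$ this is (2.4), and for $z<0$ we get $\ell(u)=\varepsilon^3p_1(-\zeta+O(\varepsilon))$. Both quantities are $O(\varepsilon^3)p_1$. Therefore

$$\langle Gu,u'\rangle=\tfrac54u_1u_1'+\tfrac58\varepsilon^{-7}\big(\ell(u)\langle a,u'\rangle+\ell(u')\langle a,u\rangle\big)$$

lies between $p_1p_1'$ and $O(\varepsilon^{-1})p_1p_1'$. As $\eta=\varepsilon^7$, it follows that $\langle A_1u,u'\rangle=5\varepsilon^5p_1p_1'(1+O(\varepsilon))$. This proves (i).

(ii) The estimates just obtained give the bounds on $c_1$ and $c_3$. If $z>0$, then (2.4) gives $c_2=\frac54(1+hz)+O(\varepsilon)$. If $z<0$, then $\langle a,u\rangle=0$ and $c_2=\frac54+O(\varepsilon)$.

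(iii) Substituting (2.5) into (2.2) gives

$$\frac{p_1^+}{p_1}=1-s\varepsilon^5+O(\varepsilon^{11}),\qquad z^+=z-s\zeta+O(\varepsilon),\qquad w^+=(1-s\varepsilon^5)w+O(\varepsilon^6).$$

The third coordinate gives

$$-\varepsilon h^+-\tfrac12\varepsilon^2z^+=-\varepsilon h-\tfrac12\varepsilon^2z+s\varepsilon^2\big(\tfrac12+\min\{\zeta,0\}\big)+O(\varepsilon^3).$$

Using the formula for $z^+$ and the identity $\zeta-2\min\{\zeta,0\}=|\zeta|$, we obtain

$$h^+=h+\tfrac12s\varepsilon(|\zeta|-1)+O(\varepsilon^2).\tag{2.6}$$

For both rules, $\frac14\le h|\zeta|\le5.2$ on $D$. If $h\le\frac15$, then $|\zeta|\ge\frac54$, so $h^+>h$. If $h\ge6$, then $|\zeta|<0.87$, so $h^+<h$. In every case $h^+-h=O(\varepsilon)$. Consequently $\frac1{10}<h^+<10$.

Next, $t^+=h^+z^+=T(t,s)+O(\varepsilon)$ lies in $\operatorname{int}I$ by Lemma 2.2 and the compactness of $S$. Since $s\ge\frac54$, we also have $|w^+|<1$ and $0<p_1^+<(1-\varepsilon^5)p_1$.

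Now fix $\varepsilon$. The admissible pairs $(p,\alpha)$ with $p_1=1$ form a compact set, which (2.2) maps continuously into the open set $\{p\in\operatorname{int}D:p_1<1-\varepsilon^5\}$. This yields $\gamma$, and homogeneity completes the proof. $\square$

## 3 Convergence analysis

Fix $\varepsilon\le\varepsilon_0$ and let $F^0$ be given by (2.1). From now on, constants in $O$-terms may depend on $F^0$, but not on $r$, on $F\in\mathcal F_r(F^0)$, or on the iteration index. We first relate the true direction $v(x)$ to (2.2).

**Lemma 3.1.** *For all small $r$ and all $F\in\mathcal F_r(F^0)$, there is a $C^1$ map $p:B_r\to\mathbb R^4$ with the following properties.*

*(i) The map $x\mapsto p(x)+Hy$ and its derivative are $O(r^2)$, and $p$ has a zero in $B_{r/2}$.*

*(ii) For $x\in B_r$,*

$$\|v(x)\|\le\|p(x)\|,\qquad v(x)=\Pi p(x)+O(r)\|p(x)\|,\qquad\langle\nabla F_2(x),v(x)\rangle=-\|v(x)\|^2.$$

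*Proof.* Define

$$\mu=\frac{\partial_5F_1}{\partial_5F_1-\partial_5F_2},\qquad p=-(1-\mu)\nabla F_1-\mu\nabla F_2.$$

The fifth component of $p$ vanishes. For $F=F^0$ we have $\mu=\eta/(1+\eta)$ and $p=-Hy$. In general, $\nabla F_i-\nabla F_i^0$ and its derivative are $O(r^2)$ on $B_r$, which gives the estimate in (i). The map $y\mapsto y+H^{-1}p(y,0)$ is therefore a contraction of the ball of radius $r/2$ in $\mathbb R^4$. Its fixed point gives a zero of $p$.

For (ii), put

$$b=\nabla F_2-\nabla F_1=\tfrac{1+\eta}2e_5+O(r),\qquad g=\nabla F_3+p=-\tfrac12a+O(r).$$

The vector $-p+\xi b+\nu g$ is the affine combination of the three gradients with weights

$$(1-\nu)(1-\mu)-\xi,\qquad(1-\nu)\mu+\xi,\qquad\nu.$$

For $\xi\in\mathbb R$ and $\nu\ge0$, these vectors form a half-plane containing the convex hull of the gradients. Its element of least norm has norm at most $\|p\|$. Since $b$ and $g$ are uniformly linearly independent, this element has $|\xi|+\nu=O(\|p\|)=O(r)$.

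For small $r$, its first two weights are thus positive. It lies in the convex hull and equals $-v(x)$. This proves the first assertion of (ii), and Lemma 1.1 gives the third.

Let $P$ be the orthogonal projector onto $b^\perp$. Minimizing first in $\xi$ and then in $\nu$ gives

$$v(x)=Pp-\frac{\langle Pg,p\rangle_+}{\|Pg\|^2}\,Pg.$$

As $Pp=p+O(r)\|p\|$ and $Pg=-\frac12a+O(r)$, the second assertion follows. $\square$

The next lemma shows that both line searches return the steps used in Section 2.

**Lemma 3.2.** *Let $r$ be small and $F\in\mathcal F_r(F^0)$. Suppose that the segment from $x$ to $x+v(x)$ lies in $B_r$, and let $t$ be the quantity (2.3) for $p(x)$.*

*(i) If $p(x)\in D_W$ and $\sigma\le0.1$, strong Wolfe steps along $v(x)$ exist, and each satisfies $(t,5\alpha)\in S_W$.*

*(ii) If $p(x)\in D_A$ and $\rho\le0.01$, the step of Algorithm 2.2 satisfies $(t,5\alpha)\in S_A$.*

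*Proof.* Write $v=v(x)$. Lemmas 2.3(i) and 3.1(ii) give $v\ne0$ and $\langle A_iv,v\rangle=(c_i+O(r))\|v\|^2$.

(i) By the global lower bound in (1.3), every $\alpha>0$ satisfies

$$\psi(x+\alpha v,v)\ge\langle\nabla F_2(x+\alpha v),v\rangle\ge(-1+1.2\alpha)\|v\|^2.$$

Hence strong Wolfe steps exist, and all of them are smaller than $1$. For $0<\alpha\le1$,

$$\langle\nabla F_i(x+\alpha v),v\rangle=\langle\nabla F_i(x),v\rangle+\alpha(c_i+O(r))\|v\|^2.$$

The index $i=2$ has the largest initial slope, by (1.1) and Lemma 3.1(ii). It has the largest curvature by Lemma 2.3(ii). So it attains the maximum defining $\psi$, and (1.2) implies $|\alpha(c_2+O(r))-1|\le0.1$. Lemma 2.3(ii) now gives $(t,5\alpha)\in S_W$.

(ii) For a trial step $\alpha\le1$,

$$F_i(x+\alpha v)-F_i(x)=\alpha\langle\nabla F_i(x),v\rangle+\tfrac12\alpha^2(c_i+O(r))\|v\|^2.$$

The Armijo test holds for $i=1,3$ by (1.1). For $i=2$ it reads $\alpha(c_2+O(r))\le2(1-\rho)$. Thus $s=5\alpha$ is accepted if $s(1+t_+)\le7.9$ and rejected if $s(1+t_+)\ge8.05$.

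If $t<0$, the first trial $s=5$ is accepted. If $t\in[0.7,5.2]$, it is rejected. In that case $s=\frac52$ is accepted for $t\le2.16$ and rejected for $t\ge2.22$, while $s=\frac54$ always passes the test. All possible outcomes lie in $S_A$. $\square$

We can now prove the main result.

**Theorem 3.1.** *Let $F^0$ be given by (2.1) with $0<\varepsilon\le\varepsilon_0$. There is $r>0$ such that every $F\in\mathcal F_r(F^0)$ has a nonempty open set $U\subset\mathbb R^5$ with the following property.*

*Let $x^1\in U$, and let $\{x^k\}$ be any run of Algorithm 2.1 with $\sigma\le0.1$, or of Algorithm 2.2 with $\rho\le0.01$. Then the run is infinite and converges R-linearly to a nondegenerate strict saddle point $x^*\in\operatorname{int}B_r$. The ball $B_r$ contains no locally weakly efficient point.*

*Proof.* Take $r$ small enough for Lemmas 1.2, 3.1 and 3.2. It will be reduced twice below, by amounts depending only on $F^0$. Put $\chi=r\varepsilon^5/8$ and

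$$U=\big\{x:\ \|x\|<\tfrac34r,\ \ p(x)\in\operatorname{int}(D_W\cap D_A),\ \ p_1(x)<\chi\big\}.$$

By Lemma 3.1(i), $p$ is a submersion with a zero in $B_{r/2}$. Its values on $\{\|x\|<\frac34r\}$ therefore cover a neighborhood of $0$. Hence the open set $U$ is nonempty.

Let $D$ be the cone of the chosen rule, and write $p^k=p(x^k)$. We prove by induction that

$$p^k\in D,\qquad p_1^k\le\chi(1-\varepsilon^5)^{k-1},\qquad d^k=v^k,\qquad\alpha_j\le1\ \ (j<k).\tag{3.1}$$

This holds for $k=1$. Suppose that it holds up to $k$. Then

$$\sum_{j=1}^k\|v^j\|\le2\sum_{j=1}^kp_1^j\le\frac{2\chi}{\varepsilon^5}=\frac r4.\tag{3.2}$$

So the segment from $x^k$ to $x^k+v^k$ lies in $B_r$. By Lemma 3.2, the step exists and $(t,5\alpha_k)\in S$. In particular $\alpha_k\le1$. Lemma 3.1 gives

$$p^{k+1}=p^k-\alpha_kH\Pi p^k+O(r)p_1^k.$$

For small $r$ the error is at most $\gamma p_1^k$. Lemma 2.3(iii) then gives the first two assertions of (3.1) for $k+1$.

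It remains to show that Algorithm 2.1 takes $\beta_{k+1}=0$. Let $\bar A_i$ be the mean of $\nabla^2F_i$ over $[x^k,x^{k+1}]$. By (1.3) and Lemmas 2.3(i) and 3.1(ii),

$$\langle\bar A_iv^k,v^{k+1}\rangle\ge(\varepsilon^5-O(r))\,p_1^kp_1^{k+1}>0$$

for small $r$. Together with (1.1), this gives, for each $i$,

$$\langle\nabla F_i(x^k),v^{k+1}\rangle=\langle\nabla F_i(x^{k+1}),v^{k+1}\rangle-\alpha_k\langle\bar A_iv^k,v^{k+1}\rangle<-\|v^{k+1}\|^2.$$

Therefore $N_{k+1}<0$ and $\beta_{k+1}=0$. This completes the induction.

Since $p^k\in D$, no $v^k$ vanishes. By (3.1) and (3.2), the sequence converges to some $x^*\in\operatorname{int}B_r$, with

$$\|x^k-x^*\|\le\tfrac r4(1-\varepsilon^5)^{k-1}.$$

Moreover $p(x^*)=0$, so $x^*$ is critical. Lemmas 1.2 and 2.1 give the remaining assertions. $\square$

**Corollary 3.1.** *For every bounded box in $\mathbb R^5$, there is a problem with three coercive quartic polynomial objectives for which every run of either algorithm, started in the box with the parameters of Theorem 3.1, converges to a nondegenerate strict saddle point.*

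*Proof.* Take $F=F^0+\|x\|^4e$ and $\bar x\in U$. For large $L$, the map $x\mapsto\bar x+x/L$ sends the box into $U$. Consider the objective $L^2F(\bar x+x/L)$. Its steepest descent directions are $L$ times those of $F$, while the acceptable step sizes and the sign of $N_k$ are unchanged. Theorem 3.1 therefore applies to the rescaled iterates. $\square$

**Remark 3.1.** Because the theorem covers every run, a random choice among the strong Wolfe steps with $\sigma\le0.1$ does not help. Nor does the scaling by $1/\max\{1,\|\nabla F_i(x^1)\|_\infty\}$ used in [9]: for small $r$, these factors equal $1$ on $U$.

**Remark 3.2.** The model (2.2) has no such attracting set under a prescribed sequence of steps $0<\alpha_k\le2/\|H\|$. In the variable $y$ it reads $y^+=y+\alpha\Pi(-Hy)$. Let $\xi$ be the difference of two iterates and $\Delta$ the difference of their directions. Firm nonexpansiveness of $\Pi$ gives

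$$\langle H\xi^+,\xi^+\rangle\le\langle H\xi,\xi\rangle-\alpha(2-\alpha\|H\|)\|\Delta\|^2.$$

Two starting points that differ by a negative eigenvector of $H$ therefore cannot both lead to $0$, so the basin has measure zero. The line searches escape this restriction: on (2.1) they accept steps with $\alpha\|H\|>3.5$ at every second iteration, while still decreasing all objectives.

## 4 The biobjective case

We now show that two objectives suffice for steepest descent. Let $x\in\mathbb R^3$ and $\delta>0$, and redefine

$$H=\begin{pmatrix}\delta B&0\\0&1\end{pmatrix},\qquad B=-\begin{pmatrix}8&21\\21&49\end{pmatrix},\qquad G=\operatorname{diag}\Big(\frac{43}{625},\,0,\,\frac{27}{25}\Big),\qquad a=(0,-1,3).$$

The problem is

$$F_1^0(x)=\tfrac12\langle Hx,x\rangle,\qquad F_2^0(x)=\tfrac12\langle Gx,x\rangle-\tfrac12\langle a,x\rangle.\tag{4.1}$$

At the origin, the multiplier is $(1,0)$ and the kernel of the Jacobian is $a^\perp$. In the basis $(1,0,0)$, $(0,3,1)$, the restriction of $H$ to this kernel has determinant $-8\delta+O(\delta^2)$. Hence the origin is a nondegenerate strict saddle point for small $\delta$.

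Let $\Pi$ again project onto $\{d:\langle a,d\rangle\ge0\}$, and put $u=\Pi p$. We use the model (2.2) with

$$\alpha=\frac{\|u\|^2}{\langle Hu,u\rangle}\ \text{ if }\langle a,p\rangle>0,\qquad\alpha=\frac{\|u\|^2}{\langle Gu,u\rangle}\ \text{ if }\langle a,p\rangle<0.\tag{4.2}$$

**Lemma 4.1.** *Write $p=p_1(1,w,z)$ with $p_1>0$. For small $\delta>0$, two steps of (2.2) and (4.2) define a smooth map of $(z,w)$ near $(\frac12,0)$. This map has a fixed point $(\frac12,0)+O(\delta)$ at which its Jacobian has spectral radius less than $1$. At that point, the two steps multiply $p_1$ by $1-\frac{35}2\delta+O(\delta^2)$.*

*Proof.* Normalize $p_1=1$ and first set $\delta=0$. Near $(\frac12,0)$ the first case of (4.2) applies. The step size is $\alpha_1=1+(1+w^2)/z^2$, and the result is $(1,w,-\zeta)$ with $\zeta=(1+w^2)/z$.

The second case then applies, with

$$u=(1,-3R,-R),\qquad R=\frac{\zeta-3w}{10},\qquad\alpha_2=\frac{1+10R^2}{\frac{43}{625}+\frac{27}{25}R^2}.$$

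The new third coordinate is $Z(z,w)=-\zeta+\alpha_2R$.

All formulas are smooth in $\delta$ near $0$. After the two steps, the first two coordinates are

$$(1,w)-\delta B\Delta+O(\delta^2),\qquad\Delta=(\alpha_1+\alpha_2,\ \alpha_1w-3\alpha_2R).$$

The map therefore has the form

$$(z,w)\mapsto\big(Z+O(\delta),\ w+\delta W+O(\delta^2)\big),\qquad W=21\Delta_1+49\Delta_2+w(B\Delta)_1.$$

At $(z,w)=(\frac12,0)$ we have

$$\zeta=2,\quad R=\tfrac15,\quad\alpha_1=5,\quad\alpha_2=\tfrac{25}2,\quad\frac{d\alpha_2}{dR}=-\tfrac{25}2,\quad\frac{d(\alpha_2R)}{dR}=10.$$

It follows that

$$\Delta=\big(\tfrac{35}2,-\tfrac{15}2\big),\quad B\Delta=\big(\tfrac{35}2,0\big),\quad Z=\tfrac12,\quad W=0,\quad Z_z=0,\quad Z_w=-3.$$

Let a prime denote the derivative at this point in the direction $(-3,1)$. Then

$$\zeta'=12,\quad R'=\tfrac9{10},\quad\alpha_1'=48,\quad\alpha_2'=-\tfrac{45}4,\quad\Delta'=\big(\tfrac{147}4,-22\big).$$

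Consequently

$$W_w-3W_z=21\cdot\tfrac{147}4-49\cdot22+\tfrac{35}2=-\tfrac{1155}4.\tag{4.3}$$

Divide the second fixed point equation by $\delta$. At $\delta=0$, the resulting system is $Z-z=0$, $W=0$. Its Jacobian determinant is $3W_z-W_w\ne0$, so the implicit function theorem gives the fixed point.

At $\delta=0$, the Jacobian of the map has rows $(0,-3)$ and $(0,1)$. Its simple eigenvalue $1$ has right eigenvector $(-3,1)$ and left eigenvector $(0,1)$. By (4.3), the eigenvalues for small $\delta$ are $O(\delta)$ and $1-\frac{1155}4\delta+O(\delta^2)$. The assertion about $p_1$ follows from the value of $B\Delta$. $\square$

**Theorem 4.1.** *Let $F^0$ be given by (4.1) with $\delta>0$ sufficiently small. There are $r,\sigma_0>0$ such that every $F\in\mathcal F_r(F^0)$ has a nondegenerate strict saddle point $x^*\in B_{r/2}$ and a nonempty open set $U\subset\mathbb R^3$ with the following property.*

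*Every steepest descent run from $U$ with strong Wolfe steps and $\sigma\le\sigma_0$ converges R-linearly to $x^*$. The same holds for exact steps, that is, steps with $\psi(x^{k+1},v^k)=0$. The ball $B_r$ contains no locally weakly efficient point.*

*Proof.* Fix $\delta$. By Lemma 4.1, the two-step map is a contraction near its fixed point in a suitable norm. Take a small closed ball of this norm about the fixed point, and let $D$ be the corresponding cone in $\{p_1>0\}$. Two model steps send $D$ into its interior and multiply $p_1$ by less than $1-\delta$. By compactness and homogeneity, this remains true if each step has a sufficiently small error relative to $\|p\|$.

For $F\in\mathcal F_r(F^0)$, put $p=-\nabla F_1$. On $B_r$, the map $p(x)+Hx$ and its derivative are $O(r^2)$. Since $H$ is invertible, $p$ is an injective local diffeomorphism there for small $r$. As in Lemma 3.1, it has a zero $x^*\in B_{r/2}$.

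Set $g=\nabla F_2-\nabla F_1=-\frac12a+O(r)$. Lemma 1.1 gives

$$v=p-\nu g=\Pi p+O(r)\|p\|,\qquad\nu=\frac{\langle g,p\rangle_+}{\|g\|^2}=O(r).$$

In particular $\nu<1$, so $\langle\nabla F_1,v\rangle=-\|v\|^2$. Let $c_1$ and $c_2$ be the Rayleigh quotients of $H$ and $G$ at $\Pi p$. Assume $\sigma\le0.1$ and $[x,x+20v]\subset B_r$. There are two cases to examine.

If $p$ points close to $(1,0,\frac12)$, then $c_1$ is close to $\frac15$. By (1.3), admissible steps exist and are at most $20$. For $0<\alpha\le20$,

$$\langle\nabla F_2(x+\alpha v),v\rangle=-\tfrac12\langle a,p\rangle+O(r)\|p\|<-\|v\|^2\le\langle\nabla F_1(x+\alpha v),v\rangle.$$

Thus $F_1$ determines $\psi$, and $|\alpha(c_1+O(r))-1|\le\sigma$.

If $p$ points close to $(1,0,-2)$, then $\nu>0$, so both initial slopes equal $-\|v\|^2$. Now $c_2$ is close to $\frac2{25}$ and $c_1$ is close to $\frac1{35}$. Again admissible steps exist and are at most $20$. This time $F_2$ determines $\psi$, and $|\alpha(c_2+O(r))-1|\le\sigma$.

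In both cases, $p(x+\alpha v)$ differs from the model step by $O(r+\sigma)\|p\|$. Exact steps correspond to $\sigma=0$ in these estimates. Choose $r$ and $\sigma_0$ so that this error is within the tolerance of the first paragraph, and let

$$U=\big\{x:\ \|x\|<\tfrac34r,\ \ p(x)\in\operatorname{int}D,\ \ p_1(x)<\chi\big\}.$$

This set is open and nonempty for every $\chi>0$. While the segments $[x^k,x^k+20v^k]$ remain in $B_r$, we have $p(x^{2j+1})\in D$ and $p_1(x^{2j+1})\le\chi(1-\delta)^j$. The sum of the lengths of these segments, including the next one, is then $O(\chi/\delta)$. For small $\chi$ it is below $r/4$, so by induction all the segments remain in $B_r$.

Hence $x^k$ converges R-linearly to the zero $x^*$ of $p$. Lemma 1.2 completes the proof. $\square$

## 5 Conclusions

In vector optimization, random starting points and generic objectives do not ensure convergence to locally efficient points. With three objectives, this fails on a $C^2$-open set of problems for every truncated CG method under the strong Wolfe conditions with $\sigma\le0.1$, including Nhyb1 and Nhyb2. It also fails for the classical Armijo steepest descent method with $\rho\le0.01$. With two objectives, it fails for steepest descent with accurate line searches. By Lemma 1.3, two is the least possible number of objectives for quadratic problems.

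The examples are severely ill-conditioned, and we make no claim about how often the phenomenon occurs on benchmark problems. Our results do not cover untruncated parameters such as FR, MVFR and MVCD. We also leave open whether every strong Wolfe run can be trapped when $\sigma$ is close to $1$, and whether two objectives suffice for the hybrid methods.

## 参考文献 (References)

[1] Lee, J.D., Simchowitz, M., Jordan, M.I., Recht, B.: *Gradient descent only converges to minimizers*. In: Conference on Learning Theory, PMLR 49, 1246-1257 (2016)

[2] Muşat, A.-A., Boumal, N.: *Gradient descent avoids strict saddles with a simple line-search method too*. Preprint (2025)

[3] Muşat, A.-A., Boumal, N.: *A non-autonomous center-stable set theorem for saddle avoidance in optimization*. arXiv:2603.02782 (2026)

[4] Fliege, J., Svaiter, B.F.: *Steepest descent methods for multicriteria optimization*. Math. Methods Oper. Res. 51(3), 479-494 (2000)

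[5] Lucambio Pérez, L.R., Prudente, L.F.: *Nonlinear conjugate gradient methods for vector optimization*. SIAM J. Optim. 28(3), 2690-2720 (2018)

[6] Gonçalves, M.L.N., Lima, F.S., Prudente, L.F.: *A study of Liu-Storey conjugate gradient methods for vector optimization*. Appl. Math. Comput. 425, 127099 (2022)

[7] Lucambio Pérez, L.R., Prudente, L.F.: *On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization*. arXiv:2611.37617 (2026)

[8] Yahaya, J., Kumam, P.: *Efficient hybrid conjugate gradient techniques for vector optimization*. Res. Control Optim. 14, 100348 (2024)

[9] Luo, Y.X., Peng, W.G.: *Two novel hybrid conjugate gradient methods for nonconvex vector optimization*. Manuscript, Southwest University

[10] Nouiehed, M., Lee, J.D., Razaviyayn, M.: *Convergence to second-order stationarity for constrained non-convex optimization*. arXiv:1810.02024 (2018)

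[11] Damian, A., Nichani, E., Lee, J.D.: *Self-stabilization: The implicit bias of gradient descent at the edge of stability*. In: International Conference on Learning Representations (2023)

[12] Smale, S.: *Global analysis and economics I: Pareto optimum and a generalization of Morse theory*. In: Peixoto, M.M. (ed.) Dynamical Systems, pp. 531-544. Academic Press, New York (1973)
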